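# Algebraic Obstructions to Stable Superlinear Convergence in Degenerate Nonlinear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several Newton-like methods converge quadratically on a fixed nonlinear program with dependent constraint gradients. We ask whether any method has a superlinear rate that survives small perturbations of such a program. We assume $C^3$ data and the strong second-order sufficient condition, and admit only perturbations that retain a nearby KKT pair. The primal error after a step must be $o(r)$, uniformly over the perturbations, where $r$ bounds the primal error and KKT residual before the step.

Suppose that a step consists of a bounded number of derivative evaluations, linear systems, and linear or quadratic programs. We prove that such a rate is attainable if and only if every set of active constraints that includes the equalities and the constraints with positive multipliers has a Jacobian of full rank. More generally, we bound the degree of the polynomial equations that a step must solve. For equality constraints whose Jacobian has nullity $\nu\ge3$ and $c\le(2\nu+2)/3$ redundant rows, this degree is exactly $2^c\binom{\nu}{c}$. For a class of quadratic equality constrained problems of growing dimension, we also show that taking a step of fixed order greater than one is P-complete, and that gaining $b$ bits can require $b^{1/2-o(1)}$ rounds of polynomial-size rational linear algebra.

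**Key words.** nonlinear programming, degeneracy, superlinear convergence, algebraic degree, Galois group

**AMS subject classifications.** 90C30, 90C55, 90C60, 65K05, 12F10

## 1. Introduction

We study the nonlinear program

$$\min_z\ \phi(z)\quad\text{subject to}\quad g_i(z)=0\ \ (i\in\mathcal E),\qquad g_i(z)\le0\ \ (i\notin\mathcal E),\tag{1.1}$$

where $\phi:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$. Its Lagrangian is $\mathcal L(z,\lambda)=\phi(z)+\lambda^Tg(z)$. Its Karush–Kuhn–Tucker (KKT) pairs are the zeros of the residual

$$\eta(z,\lambda)=\|\nabla_z\mathcal L(z,\lambda)\|+\sum_{i\in\mathcal E}|g_i(z)|+\sum_{i\notin\mathcal E}|\min(\lambda_i,-g_i(z))|.$$

Wright [23] showed that second-order sufficiency allows a solution to be found at a quadratic rate, with no constraint qualification, by steps that each come from one linear system. His aim was to protect algorithms against poor formulations, such as an equality split into two inequalities.

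The constants in that result belong to one exactly degenerate problem. Exact dependence among gradients is destroyed by the slightest change in the data, so a user who rounds a coefficient or varies a parameter faces a nearly degenerate problem instead. At a nondegenerate solution this distinction is harmless, because Newton's method satisfies the same quadratic estimate on all nearby problems. In this paper we ask whether some algorithm has a comparable property at a degenerate solution. We call the property *stable superlinear convergence*.

The answer depends on the equations that the algorithm can solve. A method has *degree* $D$ if its step uses a bounded number of derivative evaluations, arithmetic operations, comparisons, and roots of univariate polynomials of degree at most $D$. Any fixed number of iterations of sequential quadratic programming (SQP), or of Wright's stabilized Lagrange–Newton algorithm, is a method of degree one. For $C^3$ data satisfying the strong second-order condition, we prove the following results. We state them here for equality constraints whose Jacobian at the solution has rank $\rho$, with $\nu=n-\rho$ and $c=m-\rho$.

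* A stably superlinear method of degree one exists if and only if $\rho=\min(n,m)$. Thus no stabilization, multiplier adjustment, or rank identification within this class of methods can remove the rank condition.
* If $\nu\ge3$ and $3c\le2\nu+2$, the least degree of a stably superlinear method is exactly $2^c\binom\nu c$. A method of this degree attains order $3/2$.

The mechanism is visible in one variable. For small $s,u>0$, the problem

$$\min\ \tfrac12z^2\quad\text{subject to}\quad z^2+sz-us^2=0$$

is close to the degenerate problem with constraint $z^2=0$. Its solution is $s(\sqrt{1+4u}-1)/2$, and its multiplier is about $-u$. To reduce an error of order $s$ to $o(s)$, a method must produce $\sqrt{1+4u}$ exactly in the limit $s\downarrow0$. A fixed rational formula cannot do so. We show that an irrationality of this kind is present near every rank-deficient problem, and we compute its Galois group.

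After a review of earlier work, section 2 gives the assumptions and the computational model. Section 3 finds the Galois group of a generic quadratically constrained problem. Section 4 constructs a stably superlinear method, and section 5 proves the lower bound and the resulting classification. Section 6 lets the number of linear systems grow and bounds how many are needed. Section 7 discusses examples and limitations.

### 1.1. Previous work

Stabilized SQP was introduced by Wright [22]. Hager [10] proved quadratic convergence under the strong second-order condition alone. The ordinary second-order condition suffices for the methods of Izmailov and Solodov [13] and Wright [23], and for stabilized SQP itself, as shown by Fernández and Solodov [9]. For equality constraints, noncriticality of the multiplier is enough [14]. Recently, Hang and Sarabi [11] treated piecewise linear-quadratic composite problems, and Wu, Wang, and Hu [24] obtained a Q-quadratic primal rate by correcting the multipliers. These results concern a fixed problem.

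Uniform convergence of Newton's method under perturbations is known under Robinson's strong regularity [20] and under metric regularity; see Dontchev and Rockafellar [7] and Aragón Artacho et al. [2]. These papers analyze the Newton iteration, whereas our necessary condition applies to every method of a given degree.

Anitescu [1] used quadratically constrained subproblems to obtain superlinear convergence under quadratic growth and the Mangasarian–Fromovitz condition. The method of section 4 combines his idea with a relaxation of the constraints and the passage to an equality constrained problem used in [13, 23].

The number $2^c\binom\nu c$ is the algebraic degree of quadratically constrained quadratic programming, found by Nie and Ranestad [19]. We determine the Galois group by the method of Harris [12]. Bajaj [3] used Galois theory to exclude exact solution formulas in optimization. McMullen [17] and Doyle and McMullen [8] found obstructions to generally convergent root-finding iterations. We are not aware of an earlier Galois obstruction to a local convergence rate.

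Section 6 uses degree counting in the manner of Kung [15] and Mulmuley [18], and a circuit encoding analogous to the one for linear programming [6]. Its upper bound adapts Bakushinskii's regularized Gauss–Newton method [4].

## 2. Assumptions, computational model, and basic results

### 2.1. The reference problem and its perturbations

Fix a *reference problem* of the form (1.1), with a KKT pair $(z^*,\lambda^*)$. For this problem, define

$$\mathcal A=\{i\mid g_i(z^*)=0\},\qquad \mathcal B=\mathcal E\cup\{i\mid\lambda_i^*>0\},\qquad H^*=\nabla^2_{zz}\mathcal L(z^*,\lambda^*).$$

Let $a_i=\nabla g_i(z^*)$, and let $J_{\mathcal I}$ be the matrix with rows $a_i^T$, $i\in\mathcal I$.

**Assumption 1.** *The reference functions are $C^3$ on a neighborhood of a closed ball $U$ centered at $z^*$, and $H^*$ is positive definite on $\ker J_{\mathcal B}$.*

This is the strong second-order sufficient condition. It agrees with the ordinary condition for equality constrained problems, and whenever $\lambda^*$ is strictly complementary.

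We say that two primal-dual pairs are within $\epsilon$ of each other if both their primal and their dual parts are. An *$\epsilon$-perturbation* is a problem (1.1) with $C^3$ data and the same set $\mathcal E$, together with a KKT pair $(\bar z,\bar\lambda)$, such that

* the derivatives of orders $0$ through $3$ of its functions differ from those of the reference functions by at most $\epsilon$ in norm on $U$;
* $(\bar z,\bar\lambda)$ is within $\epsilon$ of $(z^*,\lambda^*)$.

Perturbations that destroy feasibility or force large multipliers are therefore excluded. From now on, $\phi$, $g$, $\mathcal L$, and $\eta$ refer to the perturbed problem, and $\bar{\mathcal A}$ is its active set at $\bar z$. The first result shows that $\bar z$ is uniformly well determined.

**Lemma 2.1.** *Suppose that Assumption 1 holds. There are $\epsilon_0,C>0$ such that every $\epsilon_0$-perturbation has $\mathcal B\subset\bar{\mathcal A}\subset\mathcal A$ and satisfies*

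$$\|z-\bar z\|^2\le C\Big[(\phi(z)-\phi(\bar z))_++\sum_{i\in\mathcal E}|g_i(z)|+\sum_{i\in\bar{\mathcal A}\setminus\mathcal E}g_i(z)_+\Big],\tag{2.1}$$

$$\|z-\bar z\|^2\le C\eta(z,\lambda),\tag{2.2}$$

*for all $(z,\lambda)$ within $\epsilon_0$ of $(\bar z,\bar\lambda)$.*

*Proof.* The inclusions follow by continuity. Choose $\kappa>0$ so that $H^*+\kappa J_{\mathcal B}^TJ_{\mathcal B}$ is positive definite, and put

$$\Psi_\lambda(z)=\mathcal L(z,\lambda)+\tfrac\kappa2\|g_{\mathcal B}(z)\|^2.$$

For small $\epsilon_0$, there is a fixed $\upsilon>0$ with $\nabla^2\Psi_\lambda\succeq2\upsilon I$ throughout the stated neighborhood. Since $\nabla\Psi_{\bar\lambda}(\bar z)=0$, we have

$$\upsilon\|z-\bar z\|^2\le\phi(z)-\phi(\bar z)+\sum_{i\in\bar{\mathcal A}}\bar\lambda_ig_i(z)+\frac\kappa2\sum_{i\in\mathcal B}g_i(z)^2.$$

An inequality constraint with $g_i(z)\le0$ contributes a nonpositive amount. For $i\in\mathcal B$, this holds because $\bar\lambda_i\ge\lambda_i^*/2$ and $|g_i(z)|$ is small. Every other constraint contributes at most a constant times its violation. This proves (2.1).

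Write $\eta=\eta(z,\lambda)$. The definition of $\eta$ gives $|g_i(z)|\le\eta$ for $i\in\mathcal B$. For $i\notin\mathcal E$, it gives $g_i(z)\le\eta$, $\lambda_i\ge-\eta$, and $\lambda_ig_i(z)=O(\eta)$. Hence

$$\nabla\Psi_\lambda(z)=O(\eta),\qquad \Psi_\lambda(z)=\phi(z)+O(\eta),\qquad \Psi_\lambda(\bar z)\le\phi(\bar z)+O(\eta).$$

Convexity of $\Psi_\lambda$ yields $\phi(z)-\phi(\bar z)\le O(\eta)$, and (2.2) follows from (2.1). ∎

### 2.2. Methods and stable convergence

A *method of degree $D\ge1$* is a finite program without loops that takes an input $(z,\lambda,r)$ and returns a point $z^+$. It may contain finitely many real constants and may use the following operations:

1. addition, subtraction, multiplication, division, and branching on a sign;
2. evaluation of $\phi$, $g_i$, or any of their partial derivatives at a computed point;
3. extraction of the $j$th real root of a nonzero polynomial of degree at most $D$ whose coefficients have been computed.

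A method *with radicals* may also take roots of any integer order of nonnegative numbers. If an operation is undefined, the method *fails*. The program may be arbitrarily long and may be designed for the given reference problem. In particular, any fixed number of iterations of an algorithm built from these operations, with or without memory, is a single method.

Linear systems, pseudoinverses, linear programs, and convex or nonconvex quadratic programs can all be handled in degree one, by enumerating bases if necessary. The equality constrained phase of [23], including its tests, has degree one when its exponents are rational. Euclidean norms can be computed in degree two, symmetric eigendecompositions of order $k\ge2$ in degree $k$, and Euclidean trust-region steps in degree $2n$.

An input is *admissible* for an $\epsilon$-perturbation if

$$\|\lambda-\bar\lambda\|\le\epsilon,\qquad \|z-\bar z\|+\eta(z,\lambda)\le r\le\epsilon,\qquad r>0.\tag{2.3}$$

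**Definition 2.2.** *A method is stably superlinear at $(z^*,\lambda^*)$ if there are $\epsilon>0$ and a function $\omega(r)=o(r)$ such that, for every $\epsilon$-perturbation and every admissible input, it returns $z^+$ with $\|z^+-\bar z\|\le\omega(r)$.*

### 2.3. Notation

For $\mathcal B\subset\mathcal I\subset\mathcal A$, let

$$\nu_{\mathcal I}=n-\operatorname{rank}J_{\mathcal I},\qquad c_{\mathcal I}=|\mathcal I|-\operatorname{rank}J_{\mathcal I}.$$

Define

$$N_-(\nu,c)=\begin{cases}2^c\binom\nu c,&c\le\nu,\\ \nu+1,&c>\nu,\end{cases}\qquad N_+(\nu,c)=\max_{0\le k\le\min(c,\nu)}2^k\binom\nu k,$$

and

$$D_\pm=\max_{\mathcal B\subset\mathcal I\subset\mathcal A}N_\pm(\nu_{\mathcal I},c_{\mathcal I}).\tag{2.4}$$

Unmarked norms are Euclidean or the induced operator norms, and $t_+=\max(t,0)$. The symmetric and alternating groups are $S_N$ and $A_N$. A *section* of a group is a quotient of one of its subgroups. Standard facts about semialgebraic functions and real closed fields, including quantifier elimination, can be found in [5].

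## 3. The generic quadratically constrained problem

Let $f=(f_0,\dots,f_c)$ be polynomials of degree at most two in $\nu$ variables. A *critical pair* of $f$ is a solution $(w,\gamma)$, over an algebraically closed field, of

$$\nabla f_0(w)+\sum_{i=1}^c\gamma_i\nabla f_i(w)=0,\qquad f_1(w)=\dots=f_c(w)=0.\tag{3.1}$$

The pair is *nonsingular* if the symmetric Jacobian matrix $M$ of this system is nonsingular there. The count in the next theorem is that of [19]. We rederive it because the rest of the proof uses the same construction.

**Theorem 3.1.** *Let $0\le c\le\nu$ and $N=2^c\binom\nu c$. Suppose that the coefficients of $f$ are algebraically independent over a field $F_0\subset\mathbb C$. Then $f_1,\dots,f_c$ have independent gradients at each common zero, and there are exactly $N$ critical pairs, all nonsingular. The field that these pairs generate over $F_0(f)$ has Galois group $S_N$.*

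*Proof.* The case $c=0$ is trivial, so let $c\ge1$. We regard the coefficients as indeterminates. Enlarging $F_0$ can only shrink the Galois group, so we may take $F_0=\mathbb C$. The Galois group then equals the monodromy group of the critical pairs over the complex vector space $V$ of tuples $f$ [12, section I]. We show that this group is doubly transitive and contains a transposition, which forces it to be $S_N$.

*The number of pairs.* Homogenize (3.1) on $\mathbb P^\nu\times\mathbb P^c$, with additional coordinates $w_0$ and $\gamma_0$. Let $\Sigma\subset V$ be the algebraic set of tuples that have a solution with $w_0\gamma_0=0$. If $w_0\ne0$, such a solution gives a common zero of $f_1,\dots,f_c$ with dependent gradients. If $w_0=0$, it satisfies

$$\Big(\sum_{i=0}^c\gamma_iQ_i\Big)w=0,\qquad w^TQ_iw=0\quad(1\le i\le c),\tag{3.2}$$

where $Q_i=\nabla^2f_i$ and both $w$ and $(\gamma_0,\dots,\gamma_c)$ are nonzero. Neither possibility involves the linear part of $f_0$. Hence $\Sigma$, and each of its irreducible components, is invariant under adding linear functions to $f_0$.

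To see that $\Sigma\ne V$, take $Q_i=\operatorname{diag}(t_1^i,\dots,t_\nu^i)$ with distinct nonzero $t_j$. The first equation in (3.2) allows at most $c$ nonzero components of $w$. The remaining equations form a Vandermonde system that forces $w=0$. By Sard's theorem, generic constant terms exclude the other possibility.

For $f\notin\Sigma$, the projective solution set lies in an affine chart and is therefore finite. There are $c$ equations of bidegree $(2,0)$ and $\nu$ of bidegree $(1,1)$. By Bézout's theorem, the number of solutions with multiplicity is the coefficient of $x^\nu y^c$ in $(2x)^c(x+y)^\nu$, which is $N$.

Let $X$ be the set of triples $(f,w,\gamma)$ satisfying (3.1), and let $\pi:X\to V$ be the projection. We can solve (3.1) for the linear part of $f_0$ and the constant terms of $f_1,\dots,f_c$. Thus $X$ is isomorphic to an affine space of dimension $\dim V$. The differential $d\pi$ is singular exactly where $\det M=0$. It follows that the tuples outside $\Sigma$ whose critical pairs are all nonsingular form a nonempty Zariski open set $V^\circ$.

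*Double transitivity.* For $f\in V^\circ$, distinct critical pairs $(w,\gamma)$ and $(w',\gamma')$ have $w\ne w'$. Given any two pairs with $w\ne w'$, the two copies of (3.1) impose $2(\nu+c)$ independent linear conditions on $f$. Indeed, the values of each $f_i$ at $w$ and $w'$ can be prescribed freely, as can the two gradients of $f_0$. The set of all such $(f,w,\gamma,w',\gamma')$ is therefore a vector bundle over an irreducible base. Its part over $V^\circ$ is connected, which is double transitivity.

*A transposition when $c=\nu$.* Take $f_i=w_{i+1}-w_i^2$ for $1\le i<\nu$, and $f_\nu=w_\nu^2+w_1-t$. The constraints reduce to $w_1^N+w_1=t$. The polynomial on the left has simple critical points with distinct critical values, and $f\in V^\circ$ when $t$ is not one of these values. A small loop around a critical value gives a transposition.

*A transposition when $c<\nu$.* Consider

$$f_0=w_1w_\nu+\sum_{c<j<\nu}w_j^2,\qquad f_1=w_1-w_\nu^2,\qquad f_i=w_i\quad(2\le i\le c).$$

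Here (3.1) reduces to $3w_\nu^2=0$. We obtain a point $x_0\in X$ at which $\pi$ has local degree two and the constraint gradients are independent. Take an irreducible component $X_0$ of $\{\det M=0\}$ through $x_0$. The closure $\Delta$ of $\pi(X_0)$ is an irreducible hypersurface in $V$.

Choose a general point of $X_0$ near $x_0$, and let $f$ be its image. The chosen pair has multiplicity two. Since $f$ is general in $\Delta$, it is a smooth point of $\Delta$, and every component of $\{\det M=0\}$ that meets $\pi^{-1}(f)$ has dense image in $\Delta$. By generic smoothness, the range of $d\pi$ contains $T_f\Delta$ at every singular critical pair $(w,\gamma)$ of $f$.

At such a pair, let $(u,\zeta)\ne0$ lie in $\ker M$. Differentiating (3.1) shows that the nonzero functional

$$\Lambda(\dot f)=u^T\Big(\nabla\dot f_0(w)+\sum_{i=1}^c\gamma_i\nabla\dot f_i(w)\Big)+\sum_{i=1}^c\zeta_i\dot f_i(w)$$

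annihilates the range of $d\pi$. Hence $\ker\Lambda=T_f\Delta$.

For the pair near $x_0$, independence of the gradients gives $u\ne0$. Thus $\Delta$ is not invariant under adding linear functions to $f_0$. It cannot be a component of $\Sigma$, so we may assume that $f\notin\Sigma$.

The functionals of any two singular pairs of $f$ are proportional. Testing them on linear $\dot f_0$ shows that, after scaling, the two vectors $u$ agree. Testing them on quadratic $\dot f_0$ then gives $u^TQ(w-w')=0$ for every symmetric $Q$. Hence $w=w'$, and so $\gamma=\gamma'$. The tuple $f$ therefore has one double pair and $N-2$ nonsingular pairs. Since $X$ is smooth, the two sheets of $\pi$ that meet at the double pair are exchanged by some small loop in $V^\circ$. This loop fixes the other sheets. ∎

## 4. A stably superlinear method

Our method solves subproblems of the form

$$\min_{w\in\mathbb R^\nu}\ p_0(w)\quad\text{subject to}\quad|p_i(w)|\le h\ \ (1\le i\le c),\qquad\|w\|_\infty\le r,\tag{4.1}$$

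where the $p_i$ have degree at most two and $h,r>0$. The data need not be generic, so a degree bound requires an argument.

**Lemma 4.1.** *For each $\nu$ and $c$, there is a finite program of degree $N_+(\nu,c)$ that decides whether (4.1) is feasible and, if so, returns a global minimizer.*

*Proof.* We first show that a feasible instance over any real closed field $\mathbf R$ has a minimizer $w$ with $[F(w):F]\le N_+(\nu,c)$, where $F$ is the field generated by the data.

Adjoin positive elements $\iota_0,\iota_1,\dots$, each infinitesimal over the field generated by $\mathbf R$ and its predecessors. Replace $h$ by $h+\iota_0$, and add a different $\iota_j$, $j\ge1$, to each coefficient of each $p_i$. Every originally feasible point of $\mathbf R^\nu$ remains feasible. The new problem has a minimizer $w'$ over the real closure of $\mathbf R(\iota)$. This point is bounded, and its standard part $w$ minimizes the original problem.

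Fix the coordinates of $w'$ that equal $\pm r$. Suppose that $\nu'$ coordinates remain and that $k$ quadratic constraints are active. As polynomials in the remaining coordinates, the objective and these constraints have algebraically independent coefficients over $\mathbb Q$, because each coefficient contains an infinitesimal that occurs in no other. Since the constraints have a common zero, $k\le\nu'$. By Theorem 3.1 and the Lagrange multiplier rule, $w'$ belongs to one of $2^k\binom{\nu'}k$ critical pairs. Its conjugates over $F(\iota)$ do too, so

$$[F(\iota,w'):F(\iota)]\le N_+(\nu,c).$$

The standard part is the residue map of a valuation, and the residue field of $F(\iota)$ is $F$. The degree of a residue extension never exceeds that of the field extension. This proves the claim.

By the primitive element theorem, $w$ is given by a recipe of the following kind: take a specified real root of a polynomial of degree at most $N_+(\nu,c)$, whose coefficients are integer polynomials in the data, and evaluate rational functions of the data and this root. The statement that a given recipe produces a minimizer is a first-order formula in the data. We have shown that these formulas cover all feasible instances over all real closed fields. By the compactness theorem of first-order logic, finitely many suffice. Quantifier elimination supplies sign tests that decide feasibility and select a valid recipe. ∎

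We now eliminate the independent constraints, so that only the redundant ones contribute to the degree. Write $g_0=\phi$. For each $\mathcal I$ with $\mathcal B\subset\mathcal I\subset\mathcal A$, fix a set $\mathcal R\subset\mathcal I$ indexing a basis of the rows of $J_{\mathcal I}$. Fix also an orthogonal matrix $[Y\ Z]$ with $\operatorname{range}Z=\ker J_{\mathcal I}$. For small $\epsilon$, the matrix

$$P=Y\big(g_{\mathcal R}'(z)Y\big)^{-1}$$

exists and is uniformly bounded. Define

$$\begin{aligned}
d_1(w)&=Zw-P\big(g_{\mathcal R}(z)+g'_{\mathcal R}(z)Zw\big),\\
d_2(w)&=d_1(w)-\tfrac12P\,g''_{\mathcal R}(z)[d_1(w),d_1(w)],\\
p_i(w)&=g_i(z)+\nabla g_i(z)^Td_2(w)+\tfrac12d_1(w)^T\nabla^2g_i(z)d_1(w).
\end{aligned}$$

Each $p_i$ has degree at most two, and $p_i\equiv0$ for $i\in\mathcal R$.

Let $q_i$ be the second-order Taylor polynomial of $g_i(z+\cdot)$, and let $C_0$ be a large constant. Denote by $\Omega$ the set of global minimizers of

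$$\min_{\|d\|\le r}q_0(d)\quad\text{subject to}\quad|q_i(d)|\le C_0r^3\ \ (i\in\mathcal E),\qquad q_i(d)\le C_0r^3\ \ (i\notin\mathcal E).\tag{4.2}$$

**Algorithm RQ** (reduced quadratic model).

> **for** each $\mathcal I$ with $\mathcal B\subset\mathcal I\subset\mathcal A$
>
> &emsp;Form (4.1) with objective $p_0$, constraints $p_i$ for $i\in\mathcal I\setminus\mathcal R$, and $h=C_0r^3$;
>
> &emsp;If it is feasible, find a minimizer $w$ and set $d^{\mathcal I}=d_2(w)$;
>
> **end (for)**
>
> Return $z^+=z+d^{\mathcal I}$ for a candidate $d^{\mathcal I}$ nearest to $\Omega$.

By quantifier elimination, the final selection needs only sign tests on polynomials in quantities already computed. No point of $\Omega$ is calculated.

**Theorem 4.2.** *Suppose that Assumption 1 holds. Algorithm RQ is a method of degree $D_+$. If $C_0$ is large enough and $\epsilon$ is small enough, there is a constant $C$ such that*

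$$\|z^+-\bar z\|\le Cr^{3/2}$$

*for every $\epsilon$-perturbation, whenever $0<r\le\epsilon$ and $\|z-\bar z\|\le r$.*

*Proof.* The degree bound follows from Lemma 4.1. All order estimates below are uniform over the perturbations.

By Lemma 2.1, the algorithm considers $\mathcal I=\bar{\mathcal A}$. For this set, $g_{\mathcal R}(z)=O(r)$. Hence $\|w\|_\infty\le r$ implies $d_1(w)=O(r)$ and $d_2(w)-d_1(w)=O(r^2)$. Taylor's theorem gives

$$g_i(z+d_2(w))=p_i(w)+O(r^3),\qquad i\in\{0\}\cup\mathcal I.\tag{4.3}$$

Put $\bar d=\bar z-z$ and $\bar w=Z^T\bar d$. The difference $d_2(\bar w)-\bar d$ lies in the range of $Y$. By (4.3), the values of $g_{\mathcal R}$ at $z+d_2(\bar w)$ and $z+\bar d$ differ by $O(r^3)$. Between these points, $g_{\mathcal R}'Y$ is uniformly close to the nonsingular matrix $J_{\mathcal R}Y$. Therefore $d_2(\bar w)-\bar d=O(r^3)$, and

$$p_i(\bar w)=g_i(\bar z)+O(r^3),\qquad i\in\{0\}\cup\mathcal I.$$

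For large $C_0$, the point $\bar w$ is thus feasible in (4.1). Optimality and (4.3) now yield

$$\phi(z+d^{\mathcal I})\le\phi(\bar z)+O(r^3),\qquad g_{\bar{\mathcal A}}(z+d^{\mathcal I})=O(r^3).$$

By (2.1), $d^{\mathcal I}-\bar d=O(r^{3/2})$.

Similarly, $\bar d$ is feasible in (4.2). Hence $\Omega$ is nonempty, and (2.1) places all its points within $O(r^{3/2})$ of $\bar d$. The selected candidate is at least as close to $\Omega$ as $d^{\bar{\mathcal A}}$ is, so it too lies within $O(r^{3/2})$ of $\bar d$. ∎

## 5. Necessity of high degree

We first place an algebraic point with a large Galois group near the reference solution, at an arbitrarily small scale. Since methods may contain real constants, we can assume that $z^*=0$.

**Lemma 5.1.** *Suppose that Assumption 1 holds. Let $\mathcal B\subset\mathcal I\subset\mathcal A$ have $\nu=\nu_{\mathcal I}\ge1$ and $c=c_{\mathcal I}\ge1$, and put $N=N_-(\nu,c)$. Let $\epsilon>0$ and finitely many real numbers be given. Then there are a field $F\subset\mathbb R$ containing these numbers, vectors $\lambda^\circ\in F^m$ and $\bar y\in\mathbb R^n$, and polynomials $\phi^s,g^s$ with coefficients in $F[s]$, with the following properties.*

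*(i) For all small $s>0$, these polynomials define an $\epsilon$-perturbation with*

$$\bar z=s\bar y+O(s^2),\qquad\|\bar\lambda-\lambda^\circ\|\le\epsilon,\qquad\eta(0,\lambda^\circ)=O(s).$$

*(ii) The point $\bar y$ is algebraic over $F$, and the normal closure of $F(\bar y)$ has Galois group $S_N$ over $F$.*

*Proof.* Choose $\lambda^\circ$ close to $\lambda^*$, positive on $\mathcal I\setminus\mathcal E$ and zero outside $\mathcal I$. Approximate the reference functions in $C^3(U)$ by polynomials $\phi^\circ,g^\circ$. By small changes to their affine terms, we can arrange that

$$g_i^\circ(0)=0,\quad\nabla g_i^\circ(0)=a_i\quad(i\in\mathcal I),\qquad g_i^\circ(0)<0\quad(i\notin\mathcal I),\qquad\nabla_z\mathcal L^\circ(0,\lambda^\circ)=0.$$

We keep the total changes below $\epsilon/2$, and small enough that $\nabla^2_{zz}\mathcal L^\circ(0,\lambda^\circ)$ is positive definite on $\ker J_{\mathcal I}$.

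Take $\mathcal R$ and $Z$ as in section 4, and number the constraints so that $\mathcal I\setminus\mathcal R=\{1,\dots,c\}$. Write $a_i=\sum_{j\in\mathcal R}\alpha_{ij}a_j$ for $1\le i\le c$. Let $F_0$ be generated by the given numbers, the coefficients of $\phi^\circ,g^\circ$, and the entries of $\lambda^\circ$, $Z$, and $\alpha$.

*Rescaling.* The following functions are polynomials in $(y,s)$ over $F_0$:

$$\begin{aligned}
G_0^\circ(y,s)&=s^{-2}\big(\mathcal L^\circ(sy,\lambda^\circ)-\phi^\circ(0)\big),\\
G_i^\circ(y,s)&=s^{-2}\Big(g_i^\circ(sy)-\sum_{j\in\mathcal R}\alpha_{ij}g_j^\circ(sy)\Big)&&(1\le i\le c),\\
G_j^\circ(y,s)&=s^{-1}g_j^\circ(sy)&&(j\in\mathcal R).
\end{aligned}$$

For $0\le i\le c$, the function $f_i^\circ(w)=G_i^\circ(Zw,0)$ is a quadratic form, and $f_0^\circ$ is positive definite.

Below we choose a field $F\supset F_0$ and quadratic polynomials $f_0,\dots,f_c$ over $F$ whose quadratic parts are close to $f_0^\circ,\dots,f_c^\circ$. Given these, set

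$$G_i=G_i^\circ+(f_i-f_i^\circ)(Z^Ty)\quad(0\le i\le c),\qquad G_j=G_j^\circ\quad(j\in\mathcal R).$$

Then

$$G_j(y,0)=a_j^Ty\quad(j\in\mathcal R),\qquad G_i(Zw,0)=f_i(w)\quad(0\le i\le c).\tag{5.1}$$

We undo the rescaling by defining $g_i^s=g_i^\circ$ for $i\notin\mathcal I$, and

$$\begin{aligned}
g_j^s(z)&=sG_j(z/s,s)&&(j\in\mathcal R),\\
g_i^s(z)&=s^2G_i(z/s,s)+\sum_{j\in\mathcal R}\alpha_{ij}g_j^s(z)&&(1\le i\le c),\\
\phi^s(z)&=\phi^\circ(0)+s^2G_0(z/s,s)-\sum_{i\in\mathcal I}\lambda_i^\circ g_i^s(z).
\end{aligned}$$

These polynomials have coefficients in $F[s]$. Their limits as $s\downarrow0$ differ from $\phi^\circ,g^\circ$ only through the quadratic parts of $f_i-f_i^\circ$. They therefore meet the required $C^3$ bound when those parts and $s$ are small. Direct substitution gives $\eta(0,\lambda^\circ)=O(s)$.

Parametrize the multipliers by $\lambda_i=0$ for $i\notin\mathcal I$, and

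$$\lambda_i=\lambda_i^\circ+\gamma_i\quad(1\le i\le c),\qquad\lambda_j=\lambda_j^\circ-\sum_{i=1}^c\gamma_i\alpha_{ij}+s\xi_j\quad(j\in\mathcal R).\tag{5.2}$$

The Lagrangian at $z=sy$ becomes

$$\phi^\circ(0)+s^2\Big(G_0+\sum_{i=1}^c\gamma_iG_i+\sum_{j\in\mathcal R}\xi_jG_j\Big)(y,s).$$

To prove (i), it suffices to find KKT triples $(y(s),\gamma(s),\xi(s))$ of

$$\min_y\ G_0(y,s)\quad\text{subject to}\quad G_i(y,s)=0\quad(i\in\mathcal I)\tag{5.3}$$

that are smooth at $s=0$ and have $\gamma(0)$ as small as we please. Indeed, (5.2) is then close to $\lambda^\circ$ and has the correct signs, while the constraints outside $\mathcal I$ are inactive at $sy(s)$. We take $\bar y=y(0)$.

*The case $c\le\nu$.* The tuple $(f_0^\circ,f_1^\circ+w_1,\dots,f_c^\circ+w_c)$ has the critical pair $(0,0)$, with independent constraint gradients and a positive definite Lagrangian Hessian. Choose a nearby real tuple $f$ whose coefficients are algebraically independent over $F_0$, and let $F=F_0(f)$. By the implicit function theorem, $f$ has a real critical pair $(\bar w,\bar\gamma)$, as close to zero as we please, with the same two properties.

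By (5.1), $\bar y=Z\bar w$ is a KKT point of (5.3) at $s=0$, with $\gamma(0)=\bar\gamma$. Linear independence and second-order sufficiency hold there, so the implicit function theorem supplies the required triples. Since $F(\bar y)=F(\bar w)=F(\bar w,\bar\gamma)$, property (ii) follows from Theorem 3.1.

*The case $c>\nu$.* Choose a monic polynomial $p$ of degree $\nu+1$ with distinct real roots $\theta_0,\dots,\theta_\nu$, whose lower coefficients are algebraically independent over $F_0$. Adjoin these coefficients to obtain $F$. The Galois group of $p$ over $F$ is $S_{\nu+1}$.

The points $w^{(l)}=(\theta_l,\theta_l^2,\dots,\theta_l^\nu)$ are affinely independent. For a polynomial $\psi(w)$, let $\Pi\psi$ be its affine interpolant at these points. It is obtained by reducing $\psi(\theta,\dots,\theta^\nu)$ modulo $p(\theta)$ and replacing each $\theta^j$ by $w_j$. Thus $\Pi$ preserves coefficients in $F$ and in $F[s]$.

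For $1\le i\le c$, put $f_i=k_i-\Pi k_i$, where $k_i$ is a rational quadratic form near $f_i^\circ$. We can choose the $k_i$ so that the gradients of the $f_i$ at $\bar w=w^{(0)}$ span $\mathbb R^\nu$. To see this, note that every real quadratic vanishing at all the points has the form $k-\Pi k$. If $\ell_0,\dots,\ell_\nu$ are the barycentric coordinates, then $\ell_0\ell_1,\dots,\ell_0\ell_\nu$ are such quadratics, and their gradients at $\bar w$ are independent. Spanning therefore fails only on a proper algebraic set of tuples $(k_i)$.

Next take $f_0(w)=f_0^\circ(w-w')$, with $w'$ rational. If $w'$ is close enough to $\bar w$, then (3.1) holds at $\bar w$ with an arbitrarily small multiplier $\bar\gamma$.

Finally, for each $i\in\mathcal I$, subtract $\big(\Pi[G_i(Z\,\cdot\,,s)]\big)(Z^Ty)$ from $G_i$. This correction is affine in $y$, has coefficients in $F[s]$, and vanishes at $s=0$. It preserves (5.1) and changes $\phi^s,g^s$ only by polynomials with coefficients in $sF[s]$. Now $\bar y=Z\bar w$ is feasible in (5.3) for every $s$. The constraint gradients there span $\mathbb R^n$ at $s=0$, so the multipliers extend smoothly to small $s$. This proves (i). Property (ii) holds because $F(\bar y)=F(\theta_0)$. ∎

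**Theorem 5.2.** *Suppose that Assumption 1 holds. Let $1\le D<D_-$, with $D\le2$ if $D_-=4$. For every method of degree $D$ and every $\epsilon>0$, there is $\kappa>0$ with the following property. For all sufficiently small $r>0$, there are an $\epsilon$-perturbation with polynomial data and an admissible input $(z,\lambda,r)$ on which the method either fails or returns a point with*

$$\|z^+-\bar z\|\ge\kappa r.$$

*If $D_-\ge5$, the same holds for methods with radicals.*

*Proof.* Put $N=D_-$. Apply Lemma 5.1 to a set $\mathcal I$ attaining this value in (2.4), with the constants of the method as the given numbers. For a large integer $C_1$ and all small $s>0$, the input $(0,\lambda^\circ,C_1s)$ is admissible.

Run the method on this family. By induction over its operations, every computed quantity is a semialgebraic function of $s$, and the same branch is followed for all small $s$. If the method fails on this branch, we are done. Otherwise, the germs at $0^+$ of the computed quantities generate a tower of fields

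$$F(s)=K_0\subset K_1\subset\dots\subset K_l.$$

Each step adjoins a root of a polynomial of degree at most $D$, or a radical if these are allowed. Derivative evaluations do not enlarge the field, because the data are polynomials over $F[s]$.

Let $\Gamma$ be the simple group $A_N$ if $N\ge5$, the cyclic group of order three if $N\in\{3,4\}$, and the cyclic group of order two if $N=2$. It is a section of $S_N$. It is not a section of $S_D$, since $|\Gamma|>D!$. When $N\ge5$, it is not a section of a solvable group either.

Let $\widetilde K_j$ be the normal closure of $K_j$ over $K_0$. The extension $\widetilde K_j/\widetilde K_{j-1}$ is contained in a compositum of splitting fields of polynomials of degree at most $D$, or of binomials. Its Galois group is thus a section of a product of copies of $S_D$, or is solvable. A simple section of a group extension must be a section of the kernel or of the quotient. It follows that

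$$\Gamma\text{ is not a section of }\operatorname{Gal}(\widetilde K_l/K_0).\tag{5.4}$$

The bounded germs form a valuation ring of $K_l$, whose residue map takes the limit as $s\downarrow0$. On $K_0$ this is the $s$-adic valuation, with residue field $F$. Extend it to $\widetilde K_l$, and call the residue field $\widetilde F$. For a finite Galois extension of a discretely valued field with residue characteristic zero, the residue extension is Galois, and its group is a quotient of the decomposition subgroup [21, Chapter I, section 7]. Hence $\operatorname{Gal}(\widetilde F/F)$ is a section of $\operatorname{Gal}(\widetilde K_l/K_0)$.

Suppose that $z^+(s)/s\to\bar y$. Then $\widetilde F$ contains $F(\bar y)$ and therefore its normal closure. By Lemma 5.1(ii), $S_N$ is a quotient of $\operatorname{Gal}(\widetilde F/F)$. This contradicts (5.4).

The semialgebraic function $\|z^+(s)/s-\bar y\|$ consequently has a limit in $(0,\infty]$. Since $\bar z=s\bar y+O(s^2)$ and $r=C_1s$, the result follows. ∎

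Combining the two bounds gives the main result.

**Theorem 5.3.** *Suppose that Assumption 1 holds.*

*(a) A stably superlinear method of degree one exists if and only if*

$$\operatorname{rank}J_{\mathcal I}=\min(n,|\mathcal I|)\quad\text{for all }\mathcal I\text{ with }\mathcal B\subset\mathcal I\subset\mathcal A.\tag{5.5}$$

*(b) If $\nu_{\mathcal A}\ge3$ and $3c_{\mathcal A}\le2\nu_{\mathcal A}+2$, then the least degree of a stably superlinear method, with or without radicals, is*

$$\max_{\mathcal B\subset\mathcal I\subset\mathcal A}\ 2^{c_{\mathcal I}}\binom{\nu_{\mathcal I}}{c_{\mathcal I}}.$$

*Proof.* Each of $N_-(\nu,c)$ and $N_+(\nu,c)$ equals one exactly when $\nu=0$ or $c=0$. Thus (5.5) implies $D_+=1$, and its failure implies $D_-\ge2$. Part (a) follows from Theorems 4.2 and 5.2.

For (b), note that $c_{\mathcal I}\le c_{\mathcal A}$ and $\nu_{\mathcal I}\ge\nu_{\mathcal A}$, so the hypotheses hold for every $\mathcal I$. The ratio of $2^k\binom\nu k$ to its predecessor is $2(\nu-k+1)/k$, which is at least one when $3k\le2\nu+2$. Hence $D_-=D_+$, and their common value is either one or at least six. The same two theorems apply. ∎

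The obstruction can also be expressed through the residual alone, in the form of the acceptance test in [23].

**Corollary 5.4.** *Under the hypotheses of Theorem 5.2, let $0<\epsilon\le\epsilon_0$ and $\chi,\sigma>0$. No primal-dual iteration of degree $D$ can, for every $\epsilon$-perturbation and every start within $\epsilon$ of $(\bar z,\bar\lambda)$, remain within $\epsilon_0$ of this pair and satisfy*

$$\eta(z^{k+1},\lambda^{k+1})\le\chi\,\eta(z^k,\lambda^k)^{1+\sigma}\quad\text{for all }k.$$

*Proof.* Fix $k$ with $(1+\sigma)^k>2$. The first $k$ iterations form a method of degree $D$. By (2.2), its error on admissible inputs would be $O(r^{(1+\sigma)^k/2})=o(r)$, contrary to Theorem 5.2. ∎

## 6. The number of linear systems

Theorem 5.2 excludes any fixed number of linear systems. We now show that in high dimension the number must grow like a power of the number of bits gained. The reference problem in this section is

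$$\min_{z\in\mathbb R^n}\ \tfrac12\|z\|^2\quad\text{subject to $n$ identically zero equality constraints},\tag{6.1}$$

with $(z^*,\lambda^*)=(0,0)$ and $U$ the unit ball. Fix $\epsilon\in(0,1/8]$ independently of $n$.

**Lemma 6.1.** *For an $\epsilon$-perturbation of (6.1), suppose that $\|z-\bar z\|\le r$ with $0<r\le\epsilon$. Put $J=g'(z)$ and*

$$z^+=z-(I+J^TJ/r^2)^{-1}\big(\nabla\phi(z)+J^Tg(z)/r^2\big).$$

*Then $\|z^+-\bar z\|\le r/4$.*

*Proof.* Taylor's theorem and the KKT conditions give

$$\nabla\phi(z)=z-\bar z-J^T\bar\lambda+e_1,\qquad g(z)=J(z-\bar z)+e_2,$$

where $\|e_1\|\le(\epsilon+\epsilon^2)r$ and $\|e_2\|\le\epsilon r^2/2$. Thus

$$z^+-\bar z=(I+J^TJ/r^2)^{-1}\big(J^T(\bar\lambda-e_2/r^2)-e_1\big).$$

Since $\|(I+J^TJ/r^2)^{-1}J^T\|\le r/2$, the error is at most $2\epsilon r$. ∎

Thus $O(b)$ linear systems suffice to gain $b$ bits. For the lower bound, we consider quadratic problems and give the algorithm all their coefficients.

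The *state* is a real vector that initially holds these coefficients and the input. A *round of width $W\ge2$* first tests the signs of at most $W$ polynomials of degree at most $W$ in the state. According to the outcome, it replaces the state by a vector of rational functions of the state. These have a common denominator, and the numerators and denominator have degree at most $W$. The output is part of the final state. By Cramer's rule, a linear system of order $k$, with entries of bounded degree in the state, can be solved in one round of width $O(k)$.

Let $\tau$ be the largest power of two not exceeding $\epsilon/(8n)$, and set

$$b=2+n\log_2(1/\tau)=\Theta(n\log n).$$

**Theorem 6.2.** *Consider the $\epsilon$-perturbations of (6.1) with quadratic data, together with their admissible inputs.*

*(a) Fix $r\in(0,\tau]$. If $t$ rounds of width $W$ always achieve $\|z^+-\bar z\|\le2^{-b}r$, then*

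$$t\ge\sqrt{2(n-1)/\log_2W}-4.$$

*If no sign tests are used, then $t\ge(n-1)/\log_2W$. For $W=n^{O(1)}$, these bounds are $\Omega(\sqrt b/\log b)$ and $\Omega(b/\log^2b)$, respectively.*

*(b) Fix a rational $\sigma>0$. For rational data and inputs, finding $z^+$ with $\|z^+-\bar z\|\le r^{1+\sigma}$ is possible in polynomial time and is P-hard under logarithmic-space reductions.*

*Proof.* Consider any recurrence $v_i=p_i(v_1,\dots,v_{i-1})$, $1\le i\le n$, with all $|v_i|\le1$. We require that each $p_i$ have degree at most two and that the absolute values of its coefficients sum to at most three. For $r\le\tau$, put $x_i=r\tau^i$ and

$$\phi(z)=\tfrac12\|z\|^2,\qquad g_i(z)=\frac{x_i^2}{\tau}\Big(\frac{z_i}{x_i}-p_i\Big(\frac{z_1}{x_1},\dots,\frac{z_{i-1}}{x_{i-1}}\Big)\Big).$$

The only feasible point is $\bar z_i=x_iv_i$. Stationarity is the triangular system

$$\bar\lambda_j=-\tau v_j+\sum_{i>j}\tau^{2(i-j)}\,\partial_jp_i(v)\,\bar\lambda_i.$$

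Since $|\partial_jp_i(v)|\le6$, its solution has $\|\bar\lambda\|_\infty\le2\tau$. The absolute values of the coefficients of $g_i$ sum to at most $4\tau$. Hence $g$ and its derivatives have norm at most $8\tau\sqrt n\le\epsilon$ on $U$. Moreover,

$$\|\bar z\|+\eta(0,0)\le2r\tau+4r^2\tau\le r.$$

We therefore have an $\epsilon$-perturbation with admissible input $(0,0,r)$. Because $2^{-b}r=x_n/4$, an output of this accuracy satisfies

$$|z_n^+/x_n-v_n|\le1/4.\tag{6.2}$$

For (a), take $v_1=u\in[-1,1]$ and $v_i=2v_{i-1}^2-1$. Then $v_n$ is the Chebyshev polynomial of degree $2^{n-1}$ in $u$. By (6.2), $z_n^+$ has alternating signs on neighborhoods of its $2^{n-1}+1$ extreme points.

The initial state is affine in $u$. By induction, after $j$ rounds and apart from finitely many points, $[-1,1]$ splits into intervals on which the state is rational in $u$, with a common denominator and degree at most $W^j$. On an existing interval, the tests of round $j$ that do not vanish identically have at most $W^{j+1}$ zeros in total. This round therefore multiplies the number of intervals by at most $W^{j+2}$.

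After a last subdivision at the isolated zeros of $z_n^+$, there are at most

$$W^{t(t+5)/2}(W^t+1)\le W^{(t+4)^2/2}$$

intervals, and $z_n^+$ has constant sign on each. This number must exceed $2^{n-1}$, which gives the first bound. Without tests, $z_n^+$ is a single rational function with at least $2^{n-1}$ zeros, so $W^t\ge2^{n-1}$.

For (b), apply Lemma 6.1 for $O(1+\log(1/r))$ steps. After each step, round with error at most one quarter of the current bound $r$, and then halve $r$. All numbers have polynomial length, so the running time is polynomial.

For hardness, we use the P-completeness of Boolean circuit evaluation [16]. Write the circuit with NAND gates. Encode its inputs by constants $p_i\in\{0,1\}$ and its gates by $p_i=1-v_jv_l$. Choose $r=2^{-b-\lceil b/\sigma\rceil}$, so that $r\le\tau$ and $r^{1+\sigma}\le2^{-b}r$. The nonzero coefficients are signed powers of two with exponents of size $O(n\log n)$, and can be written down in logarithmic space. By (6.2), the circuit outputs one exactly when $z_n^+>x_n/2$. ∎

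## 7. Discussion

The split equalities discussed in [23] illustrate Theorem 5.3. Suppose that $p$ equalities have independent gradients and that second-order sufficiency holds. Replace each equality by two inequalities, and choose all $2p$ multipliers positive. Then $\mathcal B=\mathcal A$, $c_{\mathcal A}=p$, and $\nu_{\mathcal A}=n-p$. On this exact formulation, one linear system per step gives quadratic convergence. If the inequalities may be perturbed independently, the least degree of a stably superlinear method is

$$2^p\binom{n-p}{p},$$

provided that $n-p\ge3$ and $5p\le2n+2$. For $n=100$ and $p=10$, it exceeds $5\times10^{15}$. By contrast, the two-variable complementarity example in [23], at the multiplier used there, has $\mathcal B=\mathcal A$ and an active Jacobian of rank two. It satisfies (5.5), so degree one suffices.

The obstruction is not a lack of information. The methods in Theorem 5.2 may evaluate derivatives of any order, while Algorithm RQ succeeds with second derivatives at one point. Nor need the difficult problems themselves be degenerate. When $c\le\nu$, those of Lemma 5.1 satisfy linear independence, strict complementarity, and second-order sufficiency.

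The results have several limits. They concern uniform estimates in the primal error and the KKT residual, with the multiplier estimate confined to a fixed, arbitrarily small neighborhood. They do not prevent eventual quadratic convergence on each individual problem. They also do not cover restricted perturbations that preserve a known dependence among the constraints. Algorithm RQ establishes the degree bound and is not proposed as a practical method. Finally, $D_-$ and $D_+$ can differ when $3c_{\mathcal A}>2\nu_{\mathcal A}+2$. The criterion (5.5) still holds in that range, but we have not determined the exact degree there in general.
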